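# Towards the Concentration of Random Cropping in Contrastive Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound of Huang et al. (2023) for contrastive learning depends on $\sigma$, the largest fraction of a class whose members have pairwise $\delta$-close augmented views. We determine when this fraction is large for random cropping, the augmentation that motivates it. For images with $m$ crops of size $k\times k$, we define a *match index* $h$ from single crops and prove that $\sigma\le 64k^2mh$. This holds for every image distribution and every post-processing of the crops, and a converse holds for independent pixels and Gibbs fields. In particular, $\sigma$ gains nothing from the birthday paradox: for uniformly random images, typical pairs share a crop once $m\approx h^{-1/2}$, but concentration needs $m\approx h^{-1}$. For independent pixels we find the critical crop area at every tolerance. At $\delta=0$ we find $\sigma$ asymptotically for all crop sizes but one, through an Erdős–Ko–Rado theorem for crops. The main tool is a Lovász local lemma that preserves prescribed marginal distributions exactly.

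## 1 Introduction

Contrastive Self-Supervised Learning (SSL) aligns different views of one image, yet it gathers different images of one class. Huang et al. (2023) explain this by cropping: two photographs of dogs may be far apart while both contain a similar head. They call a set of images a *main part* of its class if every two members have views within distance $\delta$. Suppose that each class has a main part of probability at least $\sigma$. Under a divergence condition on class centers, they bound the downstream error by $(1-\sigma)+R_\varepsilon$, where $R_\varepsilon$ is controlled by alignment.

Training can reduce $R_\varepsilon$, but it cannot change $\sigma$. Huang et al. estimate $\sigma$ from a large clique in a sample. To our knowledge, its population value under cropping has not been studied. We therefore ask: *how small must the crops be for a class to concentrate, and what do its largest main parts look like?*

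There are two natural guesses. Suppose that an image has $m$ crops, each equal to a given patch with probability $h$. Two images offer $m^2$ pairs of crops, so we expect them to share a crop once $m^2h\gg1$. A fixed patch appears in most images only once $mh\gg1$. In between, almost every pair of images overlaps, each pair through a different patch. A main part requires *every* pair to overlap. The issue is whether discarding some images can remove the rare exceptions.

We show that one must discard almost all of them. The proof couples about $1/(k^2mh)$ random images, each with exactly the class distribution, so that no two ever overlap. A main part contains at most one of these images. Such a coupling is not immediate, because neighboring crops share most of their pixels and conditioning on non-overlap distorts the marginals.

Our contributions are:

1. a single-crop quantity that governs concentration under cropping followed by arbitrary transformations (Theorem 1);
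2. a local lemma for couplings with exact marginals (Theorem 2);
3. for independent pixels, the critical crop area for approximate matches (Theorem 3), and the size and structure of the largest main parts for exact matches (Theorems 4 and 5);
4. an example in which the sample clique reports $\sigma=1$ from superpolynomially many images, while the true value tends to zero (Proposition 5.1).

### Related Work

**Data Augmentation in Contrastive SSL.** Variants of the $(\sigma,\delta)$ condition serve as assumptions in later transfer guarantees (Duan et al., 2024; Jiao et al., 2025). HaoChen et al. (2021) and Wang et al. (2022) instead use the spectrum or connectivity of an augmentation graph. These works do not compute the probability of its largest clique under cropping.

**Intersecting Families.** At $\delta=0$, our question is of the type introduced by Erdős, Ko and Rado (1961). Chung et al. (1986) and Griggs and Walker (1989) treat strings that agree on a block at the *same* position. Crops may match at different positions, which is what creates the birthday effect. That effect is classical for two independent sequences (Arratia and Waterman, 1985).

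Large intersecting families of sets are known to be governed by a few elements (Dinur and Friedgut, 2009). The closest general method is the spread approximation of Kupavskii and Zakharov (2024), built on Alweiss et al. (2021). For sets of size $m$, it needs a spread parameter of order $\log m$. With $q$ colors and $k\ll n$, there are only $q^{n^2}$ images, each with about $n^2$ crops, so their spread is at most about $q$. We replace the spread lemma by a coupling. We keep the idea of a minimum fragment, from Park and Pham (2024), and the averaging over disjoint members, from Katona (1972).

**Local Lemmas and Couplings.** We use the local lemma (Erdős and Lovász, 1975) in its conditional form (Erdős and Spencer, 1991; Haeupler et al., 2011). That form controls marginals only approximately. We correct them by Sinkhorn scaling, obtained from a fixed point as in Menon (1967). Non-colliding couplings of random walks are studied by Angel et al. (2013) and Benjamini and Kozma (2024). Our Lemma B.2 uses the sequential coupling of Marton (1996) and is in the spirit of Talagrand's (1995) control by several points.

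## 2 Problem Formulation

We study one class at a time. An image is an element of $\Sigma^{[n]^2}$, where $\Sigma$ is a set of $q\ge2$ colors in a Euclidean space. The class is a distribution $P$ on images, and $X$ denotes a sample from it. Logarithms are natural.

Fix $2\le k\le n$. The $k\times k$ windows are $S_1,\dots,S_m$, where $m=(n-k+1)^2$. Each meets at most $\Delta=(2k-1)^2$ windows, itself included. There are $\lfloor n/k\rfloor^2\ge m/k^2$ pairwise disjoint windows. We write $x_a\in\Sigma^{[k]^2}$ for the crop of $x$ at $S_a$, and $x_{-a}$ for the pixels outside $S_a$.

A crop $u$ may be transformed further, for example by flipping, blurring or color distortion. Let $T(u)$ be the nonempty compact set of resulting views, and let $A(x)=\bigcup_aT(x_a)$. Only transformed crops count as views. Two crops *match*, written $u\sim v$, if $T(u)$ and $T(v)$ are within distance $\delta$. This relation is reflexive and symmetric. The augmented distance $d_A$ of Huang et al. is the distance between $A(x)$ and $A(y)$, so

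$$d_A(x,y)\le\delta\iff x_a\sim y_b\ \text{ for some }a,b.$$

In this case we say that $x$ and $y$ *overlap*.

**Definition 1 (Concentration).** A *main part* is a set $F$ of pairwise overlapping images. The *concentration* of the class is $\sigma^*=\max_FP(F)$.

Thus $A$ is a $(\sigma,\delta)$-augmentation exactly when $\sigma\le\sigma^*$ for every class. Our goal is to determine $\sigma^*$.

## 3 Concentration Guarantee of Random Cropping

Let $\pi$ be the law of the crop of $X$ at a uniformly random window. Define the *degree* of a crop $u$ by

$$\deg(u)=\max_{b,y}\,P[X_b\sim u\mid X_{-b}=y].$$

Here and below, we condition only on events of positive probability. For i.i.d. pixels, $\deg(u)$ is simply $\pi\{v:v\sim u\}$.

**Definition 2 (Match Index).** The *match index* is

$$h=\max\{t\in[0,1]:\ \pi\{u:\deg(u)\ge t\}\ge t\}.$$

It is large when there are many crops that each match many others. It is positive, since $\deg(u)\ge\pi(u)$.

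For the converse bound, call $P$ *$\Lambda$-regular* if

$$P[X_b=v\mid X_{-b}=y]\le\Lambda\,P[X_{b'}=v\mid X_{-b'}=y']$$

for all $v,b,b',y,y'$. I.i.d. pixels are $1$-regular. A nearest-neighbor Gibbs field with bounded translation-invariant interactions is $e^{O(k)}$-regular at every temperature, because only $O(k)$ interactions cross the boundary of a window.

**Theorem 1.** *For every distribution $P$, all transformations $T$ and every $\delta\ge0$,*

$$\sigma^*\le(16\Delta+1)\,mh\le64k^2mh.$$

*If $P$ is $\Lambda$-regular, then also*

$$\sigma^*\ge1-2q^{k^2}\exp\left(-\frac{mh}{\Lambda k^2}\right).$$

All proofs are in the appendix. Theorem 1 says that $\sigma^*$ is near $0$ when $mh\ll k^{-2}$ and near $1$ when $mh\gg\Lambda k^4\log q$. Since $h$ is typically exponentially small in $k^2$, this identifies the required number of crops as $1/h$, up to lower-order factors. To this accuracy, a transformation such as color distortion helps only by increasing $h$.

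For comparison, fixing one member of a main part and taking a union bound gives an estimate of order $m^2h$. Theorem 1 replaces one factor $m$ by $O(k^2)$. As an example, take $1024\times1024$ images of fair bits, exact matches and $k=6$. Two images have more than 15 matching pairs of crops on average, so the union bound says nothing. Theorem 1 gives $\sigma^*<0.04$.

### 3.1 Upper Bound $\sigma^*$ via Coupling

The upper bound follows from a statement that does not involve images. Let a finite set $V$ be covered by nonempty windows $S_1,\dots,S_m$, each meeting at most $\Delta$ windows, itself included. For $i\in[r]$, let $P_i$ be any distribution on $\Sigma_i^V$, where $\Sigma_i$ is finite. For $i\ne j$ and $a,b\in[m]$, declare some pairs of values $(x^i_a,x^j_b)$ to be *conflicts*. The declaration is symmetric in $(i,a)$ and $(j,b)$, and may depend on them.

**Theorem 2 (Local Lemma for Couplings).** *Suppose that for all $i\ne j$, all $a,b$ and every $u\in\Sigma_i^{S_a}$,*

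$$P_j[X^j_b\text{ conflicts with }u\mid X^j_{-b}]\le\theta\quad\text{almost surely}.$$

*If $16\Delta(r-1)m\theta\le1$, then there is a coupling $(X^1,\dots,X^r)$ such that:*

1. *each $X^i$ has law exactly $P_i$, and with probability one no conflict occurs;*
2. *if an event $E$ is determined by $X^j_b$ and $P_j[E\mid X^j_{-b}]\le g$ almost surely, then $\mathbb P[E\mid X^i]\le4g$ for every $i\ne j$.*

Up to a constant, the hypothesis is the one under which the ordinary local lemma finds a *single* conflict-free tuple. Theorem 2 shows that it also suffices to prescribe the entire law of each member. This exactness is what lets us bound the probability of an arbitrary set of images.

The dependence on $r$, $m$ and $\theta$ is optimal. Take singleton windows, i.i.d. uniform symbols from an alphabet of size $1/\theta\ge m$, and equality as the conflict. Each member uses at least $m/2$ symbols on average, which forces $rm\theta\le2$.

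## 4 Thresholds and Main Parts for Independent Pixels

In this section the pixels are i.i.d. with a fixed law $\nu$ of full support. We put $\rho=\max_s\nu(s)<1$. *Plain cropping* means $T(u)=\{u\}$.

### 4.1 Approximate Matches

Let $\delta^2=Dk^2$, where $0\le D<\mathbb E_{\nu\otimes\nu}\|s-s'\|^2$. Let $\Gamma_D$ be the set of distributions $\gamma$ on $\Sigma^2$ with $\mathbb E_\gamma\|s-s'\|^2\le D$. Writing $\gamma_1$ for the first marginal, define

$$I(D)=\min_{\gamma\in\Gamma_D}\max\big\{\mathrm{KL}(\gamma_1\|\nu),\ \mathrm{KL}(\gamma\|\gamma_1\otimes\nu)\big\}.\tag{1}$$

This is positive because $\nu\otimes\nu\notin\Gamma_D$.

**Theorem 3.** *For plain cropping, suppose that $k\to\infty$ and $k^{-2}\log m\to\alpha$. Then $\sigma^*\to0$ if $\alpha<I(D)$, and $\sigma^*\to1$ if $\alpha>I(D)$.*

The critical crop area is therefore $(\log m)/I(D)$. By contrast, the expected number of matches between two independent images starts to diverge at $\alpha=\frac12\min_{\Gamma_D}\mathrm{KL}(\gamma\|\nu\otimes\nu)$. That is formula (1) with the *maximum* replaced by the *average*.

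For fair bits in $\{0,1\}$, we have $I(D)=\log2-H_2(D)$, where $H_2$ is the binary entropy. By Kleitman (1966), a set of binary crops of Hamming diameter $Dk^2$ has probability at most $\exp(-k^2(\log2-H_2(D/2)-o(1)))$. Hence, in the range

$$\log2-H_2(D)<\alpha<\log2-H_2(D/2),$$

the class concentrates, although every set of views of diameter $\delta$ is reached by only a vanishing fraction of the images. So at positive tolerance, pairwise overlap does not need a common cluster of views. We next show that exact matches behave differently.

### 4.2 Exact Matches

Assume that $\sim$ is an equivalence relation, and call its classes *patterns*. This covers $\delta=0$ whenever $T(u)$ is the orbit of $u$ under a group of flips, rotations or color permutations. Now $h=\max_w\pi(w)$, where $w$ ranges over patterns.

The set $\mathrm{Star}(w)$ of images containing a crop in $w$ is a main part. Define

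$$p=mh,\qquad\kappa=\max_{a\ne b,\,u,\,w}P[X_b\in w\mid X_a=u],\qquad\eta=\Delta\kappa+p,$$

with $\kappa=0$ if $m=1$. If each pattern has at most $g$ crops, then $\kappa\le g\rho^k$, since $|S_b\setminus S_a|\ge k$.

For any patterns $w,w'$, splitting into intersecting and disjoint windows gives $\sum_{a\ne b}P[X_a\in w,X_b\in w']\le m\pi(w)\eta$. The union bound and Bonferroni's inequality then give

$$m\pi(w)(1-\eta)\le P(\mathrm{Star}(w))\le m\pi(w),\qquad P(\mathrm{Star}(w)\cap\mathrm{Star}(w'))\le p\eta\quad(w\ne w').\tag{2}$$

For $0<\epsilon\le1/e$, put $t=\lceil8k^2\log(1/\epsilon)\rceil$ and $L=32t^4$.

**Lemma 4.1.** *Suppose that $pL<1$, and let $G$ be any set of images with $P(G)\ge\epsilon$. There is a set $H$ of at most $L$ patterns, each occurring in some member of $G$, such that*

$$P[X\text{ overlaps every member of }G\text{ and contains no pattern of }H]<\epsilon.$$

Applying this lemma twice yields an Erdős–Ko–Rado theorem with stability.

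**Theorem 4.** *For every $0<\epsilon\le1/e$, every main part $F$ satisfies at least one of the following:*

1. *$P(F\setminus\mathrm{Star}(w))<\epsilon$ for some pattern $w$;*
2. *$P(F)\le L^2p\eta+(L+1)\epsilon$.*

When $L^2\eta\ll1$ and $L\epsilon\ll p$, a main part is thus either almost contained in a star or much smaller than the best star. For plain cropping, this determines $\sigma^*$.

**Theorem 5.** *Consider plain cropping with $\delta=0$, and let $n\to\infty$. Let $k_0\sim\sqrt{2\log n/\log(1/\rho)}$ be the least $k$ with $m\rho^{k^2}\le\rho^{-k}$.*

*(a) Uniformly over all $k\ne k_0$,*

$$\sigma^*=(1+o(1))\min\{1,\ m\rho^{k^2}\}.$$

*(b) For large $n$ and all $k>k_0$, every largest main part $F$ satisfies*

$$P(F\setminus\mathrm{Star}(w))<\exp(-\rho^{-k/9})$$

*for some crop $w$ all of whose colors have probability $\rho$.*

*(c) If $\nu$ has a unique most likely color, $n$ is large and $k_0<k\le\log_qn$, then*

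$$\sigma^*-\max_wP(\mathrm{Star}(w))\ge\exp(-O(k^2q^k)).$$

Thus $\sigma^*$ falls from $1-o(1)$ to $o(1)$ as the crop side grows from $k_0-1$ to $k_0+1$. If the most likely color is unique, the largest main part for $k>k_0$ is essentially the set of images containing a blank patch of that color. Part (c) shows that stars are not exactly optimal, and that the doubly exponential error in (b) has the right form. We do not determine the asymptotics at $k=k_0$, where Theorem 1 still applies.

## 5 Empirical Estimates of Concentration

Given $N$ independent images from a class, let $\hat\sigma_N$ be the fraction of them in a largest clique of their overlap graph. This is the quantity approximated in the experiments of Huang et al. A sample is unlikely to contain the rare non-overlapping pairs, and Theorem 1 shows that these pairs can decide the answer.

**Proposition 5.1.** *Consider i.i.d. uniform pixels, plain cropping and $\delta=0$. Let $n\to\infty$ with $q^{k^2}=m^{c+o(1)}$ for a fixed $c\in(1,2)$, and fix $0<\beta<2-c$. Then $\sigma^*=m^{1-c+o(1)}\to0$, whereas $\mathbb P[\hat\sigma_N=1]\to1$ uniformly over $N\le\exp(m^\beta)$.*

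So $\hat\sigma_N$ cannot in general be substituted for $\sigma$ in the generalization bound. It may still be useful for ranking augmentations, as those experiments suggest.

A small $\sigma^*$ also does not mean that contrastive SSL fails. Two random windows are disjoint with probability at least $1-\Delta/m$. For i.i.d. pixels and any encoder $f$, this gives

$$\mathbb E_{X,a,b}\|f(X_a)-f(X_b)\|^2\ge(1-\Delta/m)\,\mathbb E_{(u,v)\sim\pi\otimes\pi}\|f(u)-f(v)\|^2.$$

Alignment therefore controls the spread of such a class for all $k\ll n$. Concentration, by Theorem 3, certifies this only for $k=O(\sqrt{\log n})$.

# Appendix

## A Proofs for Section 3

We first record the standard conditional local lemma, in a form that needs no independence.

Let $Q$ be a distribution on a finite product space. Each event below comes with a *support*, a set of coordinates that determines it. Fix bad events $B_1,\dots,B_M$ and a number $J\ge1$. Call an event *$g$-local* if its support meets the supports of at most $J$ bad events, and its conditional probability given the coordinates outside its support is almost surely at most $g$. Let $\mathcal N_U$ be the event that no $B_i$ with $i\in U$ occurs.

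**Lemma A.1.** *If every bad event is $\beta$-local and $4\beta J\le1$, then for every $U\subseteq[M]$ we have $Q[\mathcal N_U]>0$, and $Q[E\mid\mathcal N_U]\le2g$ for every $g$-local event $E$.*

*Proof.* We use induction on $|U|$. The empty case is immediate. For $i\in U$, the induction hypothesis gives $Q[\mathcal N_U]\ge(1-2\beta)Q[\mathcal N_{U\setminus\{i\}}]>0$.

Let $U'\subseteq U$ index the bad events whose supports avoid that of $E$. Then $Q[E\mid\mathcal N_{U'}]\le g$. If $U'=U$, we are done. Otherwise, induction and a union bound give $Q[\mathcal N_U\mid\mathcal N_{U'}]\ge1-2\beta J\ge1/2$. Hence

$$Q[E\mid\mathcal N_U]\le\frac{Q[E\mid\mathcal N_{U'}]}{Q[\mathcal N_U\mid\mathcal N_{U'}]}\le2g.\qquad\square$$

### A.1 Proof of Theorem 2

The case $r=1$ is trivial, so let $r\ge2$. We reweight each $P_i$ so as to cancel the effect of conditioning on the absence of conflicts.

**Weights.** Call two elements of $\Sigma_i^V$ *neighbors* if they agree outside some window. Let $\mathcal W_i$ consist of the functions $\phi:\Sigma_i^V\to[0,1]$ such that $\sum_x\phi(x)=1$ and $\phi(x)\le2\phi(x')$ for all neighbors $x,x'$. This set is nonempty, compact and convex. Its members are strictly positive, since any two configurations are joined by a chain of neighbors.

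Given $(\phi_1,\dots,\phi_r)\in\prod_i\mathcal W_i$, let $Q_i$ be the distribution proportional to $\phi_iP_i$. Once the coordinates outside a window are fixed, $\phi_i$ varies by a factor of at most $2$. So for every event $E$ and every $b$,

$$Q_i[E\mid X^i_{-b}]\le2P_i[E\mid X^i_{-b}].\tag{3}$$

**Applying the local lemma.** Fix $i$ and $x\in\Sigma_i^V$. Set $X^i=x$, and draw the other members from $Q_{-i}=\bigotimes_{j\ne i}Q_j$. Let $Z_i(x)$ be the probability that the whole tuple has no conflict.

Take one bad event for each unordered pair $\{(j,b),(l,c)\}$ with $j\ne l$, namely that $X^j_b$ and $X^l_c$ conflict. Its support consists of these two windows, omitting a window that belongs to the fixed member $i$.

Such an event has conditional probability at most $2\theta$ given the coordinates outside its support. Indeed, say $j\ne i$. Condition on everything except $X^j_b$, apply (3) and the hypothesis, and average.

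Each pair $(j,b)$ is named in $(r-1)m$ bad events. Thus a union of at most two windows meets at most $J=2\Delta(r-1)m$ supports. Since $4\cdot2\theta\cdot J\le1$, Lemma A.1 applies. In particular, $Z_i(x)>0$.

Now let $x'$ be a neighbor of $x$. They differ on at most $\Delta$ windows, so replacing $x$ by $x'$ changes at most $\Delta(r-1)m$ conflict events. Each changed event is $2\theta$-local for the system defined by $x$. Given that there is no conflict with $X^i=x$, it therefore has probability at most $4\theta$. Hence

$$Z_i(x')\ge\big(1-4\Delta(r-1)m\theta\big)Z_i(x)\ge\tfrac34Z_i(x).\tag{4}$$

**The fixed point.** By (4), the function $1/Z_i$, normalized to have sum one, belongs to $\mathcal W_i$. This defines a continuous map from $\prod_i\mathcal W_i$ to itself. Brouwer's theorem gives a fixed point, at which $\phi_iZ_i$ is constant for every $i$.

For these weights, take $\bigotimes_iQ_i$ conditioned on the absence of conflicts. Its $i$-th marginal is proportional to $\phi_i(x)P_i(x)Z_i(x)$, and so equals $P_i$. This proves the first claim.

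Given $X^i=x$, the remaining members have law $Q_{-i}$ conditioned on no bad event. The event $E$ in the second claim is $2g$-local by (3). Lemma A.1 bounds its conditional probability by $4g$. $\square$

### A.2 Proof of Theorem 1

**Upper bound.** Call a crop *popular* if its degree exceeds $h$. The popular crops have $\pi$-probability at most $h$. Otherwise, the smaller of their total probability and their least degree would be an admissible value $t>h$ in Definition 2. Hence $X$ contains a popular crop with probability at most $mh$.

Declare two crops to conflict if they match and neither is popular. The hypothesis of Theorem 2 holds with $P_i=P$ and $\theta=h$. We obtain a conflict-free coupling of

$$r=1+\left\lfloor\frac1{16\Delta mh}\right\rfloor$$

images. Let $F$ be a main part, and let $F_0$ consist of its members with no popular crop. Any two members of $F_0$, equal or not, have a conflict. The events $\{X^i\in F_0\}$ are therefore almost surely disjoint, and $P(F_0)\le1/r\le16\Delta mh$. Thus $P(F)\le(16\Delta+1)mh$.

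**Lower bound.** Let $U=\{u:\deg(u)\ge h\}$, so that $\pi(U)\ge h$. Let $F$ consist of the images that have a crop in $U$ and, for every $u\in U$, have a crop matching $u$. Then $F$ is a main part.

Membership in $F$ requires the crops of an image to hit at most $1+q^{k^2}$ sets, namely $U$ and the sets $\{v:v\sim u\}$ for $u\in U$. By regularity, each set has probability at least $h/\Lambda$ at every window, given any values outside that window. Reveal at least $m/k^2$ disjoint windows one at a time. A given set is missed with probability at most $\exp(-mh/(\Lambda k^2))$, and a union bound completes the proof. $\square$

## B Proofs for Section 4

### B.1 Approximate Matches

*Proof of Theorem 3.* Put $d=k^2$. We use two standard estimates from the method of types (Csiszár and Körner, 2011, Chapter 2). The crops with empirical color distribution $\xi$ have total probability

$$\exp\big(-d\,\mathrm{KL}(\xi\|\nu)+O(\log d)\big).$$

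For a fixed crop of type $\xi$ and a joint type $\gamma$ with $\gamma_1=\xi$, an independent crop realizes $\gamma$ with probability

$$\exp\big(-d\,\mathrm{KL}(\gamma\|\xi\otimes\nu)+O(\log d)\big).$$

The degree of a crop depends only on its type $\xi$. It is the sum of the second probability over the polynomially many joint types in $\Gamma_D$ with first marginal $\xi$.

For each type, take the smaller of its total probability and its degree. Let $g$ be the largest of these numbers. Then $h\ge g$. Conversely, among the at most $(d+1)^q$ types of degree at least $h$, one has probability at least $h/(d+1)^q$. So $h\le(d+1)^qg$.

It follows that $-d^{-1}\log h$ equals, up to $o(1)$, the minimum in (1) restricted to joint types. Any $\gamma\in\Gamma_D$ is within $O(1/d)$ of a joint type in $\Gamma_D$: round all entries down to multiples of $1/d$, and put the remaining mass on a diagonal entry. Both divergences are continuous in $\gamma$, since $\nu$ has full support and

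$$\mathrm{KL}(\gamma\|\gamma_1\otimes\nu)=\mathrm{KL}(\gamma\|\nu\otimes\nu)-\mathrm{KL}(\gamma_1\|\nu).$$

Therefore $mh=\exp(k^2(\alpha-I(D)+o(1)))$. Apply Theorem 1 with $\Lambda=1$. $\square$

### B.2 Exact Matches

We first show that some member of any large set of images can almost be assembled from pieces of two random images.

**Lemma B.1.** *For distributions $\xi,\mu$ on a finite set, there is a coupling of $Z\sim\xi$ and $(Y,Y')\sim\mu\otimes\mu$ with $\mathbb P[Z\notin\{Y,Y'\}]\le2\,\mathrm{KL}(\xi\|\mu)$.*

*Proof.* By max-flow min-cut, the least possible probability is

$$\zeta=\max_E\big\{\xi(E)-\big(2\mu(E)-\mu(E)^2\big)\big\}.$$

We may assume that $\zeta>0$ and that the divergence is finite. Take a maximizing $E$, and put $s=\mu(E)\in(0,1)$ and $v=s(1-s)$. Then $\xi(E)=s+v+\zeta$.

The function $z\mapsto\mathrm{KL}(\mathrm{Ber}(z)\|\mathrm{Ber}(s))$ and its derivative vanish at $s$. Its second derivative is $1/(z(1-z))$. On $[s,s+v+\zeta]$ we have $z(1-z)\le v+(z-s)\le2v+\zeta$. Data processing and Taylor's formula give

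$$\mathrm{KL}(\xi\|\mu)\ge\frac{(v+\zeta)^2}{2(2v+\zeta)}\ge\frac\zeta2.\qquad\square$$

Cut the pixel grid into $k\times k$ *blocks*, with smaller blocks along two edges if necessary. A window meets at most four blocks, and a block meets at most $\Delta$ windows.

A *deck* $W=(Y,Y')$ is a pair of independent samples from $P$. A *hybrid* takes each block from either $Y$ or $Y'$. At each window there are at most $16$ ways to form a hybrid crop. Each way gives a crop with law $\pi$, independent of the pixels of $W$ outside that window.

Let $\mathrm{Pat}(x)$ be the set of patterns in an image $x$, and let $\mathrm{Pat}(W)$ be the set of patterns in the hybrids of $W$. For a nonempty set $G$ of images, choose $z_G(W)\in G$ to minimize the size of the *fragment*

$$K_G(W)=\mathrm{Pat}(z_G(W))\setminus\mathrm{Pat}(W),$$

breaking ties by a fixed order.

**Lemma B.2.** *If $P(G)\ge\epsilon$, then $\mathbb E|K_G(W)|\le2\Delta\log(1/\epsilon)\le t$.*

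*Proof.* We generate $Z\sim P(\cdot\mid G)$ and $W$ one block at a time. At each block, apply Lemma B.1 with $\mu$ the law of that block under $P$, and $\xi$ its law under $P(\cdot\mid G)$ given the earlier blocks of $Z$. Given the whole past, the new blocks of $Y$ and $Y'$ have law $\mu\otimes\mu$. So $W$ is a deck.

Call a block *missed* if $Z$ differs there from both $Y$ and $Y'$. By the chain rule, the expected number of missed blocks is at most

$$2\,\mathrm{KL}(P(\cdot\mid G)\|P)\le2\log(1/\epsilon).$$

A crop of $Z$ that meets no missed block is a hybrid crop. Hence $\mathbb E|\mathrm{Pat}(Z)\setminus\mathrm{Pat}(W)|\le2\Delta\log(1/\epsilon)$. The minimizer $z_G(W)$ does at least as well. $\square$

*Proof of Lemma 4.1.* Note that $t\ge32$ and $\Delta\le t/2$. Define

$$H=\Big\{w:\ \mathbb P[w\in K_G(W)]\ge\frac1{32t^3}\Big\}.$$

Lemma B.2 gives $|H|\le32t^4=L$. Every pattern of $H$ occurs in a member of $G$. Let $G'$ be the set of images that overlap all members of $G$ and contain no pattern of $H$. Suppose for contradiction that $P(G')\ge\epsilon$.

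Put $s=4t$. We apply Theorem 2 with $r=2$. The first member is a deck $W_0$, viewed as an image over $\Sigma^2$. The second is a tuple $(W_1,\dots,W_s)$ of independent decks, viewed as an image over $\Sigma^{2s}$. A conflict at $(a,b)$ means that a hybrid crop of $W_0$ at $a$ matches a hybrid crop of some $W_j$, $j\ge1$, at $b$.

A union bound allows $\theta=256sh$ on both sides. The hypothesis holds because

$$16\Delta m\theta\le8192t^2p<256/t^2<1.$$

In the resulting coupling, $W_1,\dots,W_s$ remain independent of one another, and

$$\mathrm{Pat}(W_0)\cap\mathrm{Pat}(W_j)=\varnothing\qquad(1\le j\le s).\tag{5}$$

Sum the second claim of Theorem 2 over the windows. For every pattern $w$, this gives

$$\mathbb P[w\in\mathrm{Pat}(W_0)\mid W_1,\dots,W_s]\le64p,\qquad\mathbb P\Big[w\in\bigcup_{j\ge1}\mathrm{Pat}(W_j)\ \Big|\ W_0\Big]\le64sp.\tag{6}$$

Write $K_0=K_{G'}(W_0)$, and $K_j=K_G(W_j)$ for $j\ge1$. Each has expected size at most $t$ and is determined by its own deck. Consider four events.

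1. $|K_0|\ge s$. By Markov's inequality, this has probability at most $1/4$.
2. $K_0$ meets $\mathrm{Pat}(W_j)$ for some $j\ge1$. By (6), this has probability at most $64stp<8/t^2$.
3. $K_j$ meets $\mathrm{Pat}(W_0)$ for some $j\ge1$. By (6), the same bound holds.
4. A pattern outside $H$ lies in two of $K_1,\dots,K_s$. By independence, this has probability at most

$$\binom s2\sum_{w\notin H}\mathbb P[w\in K_1]^2\le8t^2\cdot\frac t{32t^3}=\frac14.$$

These bounds sum to less than one. Fix an outcome that satisfies (5) and avoids all four events.

For every $j\ge1$, the images $z_{G'}(W_0)$ and $z_G(W_j)$ overlap. They therefore share a pattern

$$w_j\in(\mathrm{Pat}(W_0)\cup K_0)\cap(\mathrm{Pat}(W_j)\cup K_j).$$

By (5) and the failure of events 2 and 3, we have $w_j\in K_0\cap K_j$. Since $|K_0|<s$, two of the $w_j$ coincide. Since event 4 fails, their common value lies in $H$. But it occurs in $z_{G'}(W_0)\in G'$, contradicting the definition of $G'$. $\square$

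*Proof of Theorem 4.* If $pL\ge1$, then $L^2p\eta\ge L^2p^2\ge1$, and the second alternative holds. So assume that $pL<1$ and that the first alternative fails. Then $P(F\setminus\mathrm{Star}(w))\ge\epsilon$ for every $w$.

Fix $w$ and apply Lemma 4.1 to $G=F\setminus\mathrm{Star}(w)$. The resulting set of patterns does not contain $w$. Every member of $F\cap\mathrm{Star}(w)$ overlaps all members of $G$, so (2) gives

$$P(F\cap\mathrm{Star}(w))\le Lp\eta+\epsilon.$$

Now apply Lemma 4.1 to $G=F$. Apart from a set of probability less than $\epsilon$, the set $F$ is covered by at most $L$ stars. Hence $P(F)\le\epsilon+L(Lp\eta+\epsilon)$. $\square$

*Proof of Theorem 5.* Here $h=\rho^{k^2}$. Write $p_k=(n-k+1)^2\rho^{k^2}$, which decreases in $k$.

**Small crops.** For $k<k_0$, we have

$$p_k/k^2\ge p_{k_0-1}/k_0^2>\rho^{1-k_0}/k_0^2\to\infty.$$

Using disjoint windows, a most likely crop appears with probability at least $1-e^{-p_k/k^2}$. This proves (a) for these $k$.

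**Large crops.** For $k>k_0$, we have

$$p_k\le p_{k_0}\rho^{k^2-k_0^2}\le\rho^{k^2-k_0(k_0+1)}\le\rho^k.$$

Hence $\eta\le4k^2\rho^k$, and (2) gives $\sigma^*\ge(1-o(1))p_k$.

Take $\epsilon=\exp(-\rho^{-k/9})$. Then $L=O(k^8\rho^{-4k/9})$, so

$$L^2\eta=O(k^{18}\rho^{k/9})=o(1),\qquad(L+1)\epsilon=o(\rho^{k^2})=o(p_k),$$

uniformly over $k>k_0$. For large $n$, a largest main part therefore violates the second alternative of Theorem 4. It satisfies the first for some crop $w$, and

$$(1-o(1))p_k\le\sigma^*\le m\pi(w)+\epsilon\le(1+o(1))p_k.$$

This completes (a). It also shows that $\pi(w)/h\to1$. One pixel of probability less than $\rho$ would keep this ratio below a fixed constant less than one. This proves (b).

**Stars are not exactly optimal.** Call the most likely color $0$, choose another color $1$, and let $w$ be the all-zero crop. By (2), $\mathrm{Star}(w)$ is the most probable star for large $n$.

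Let $\mathcal B$ be the set of crops other than $w$ that are zero outside one boundary row or column. Then $|\mathcal B|\le4q^k$. Every image in $\mathrm{Star}(w)$, except the all-zero image, has two windows at unit shift of which exactly one is all-zero. It therefore contains a crop in $\mathcal B$.

Let $G$ be the set of images that contain every crop in $\mathcal B$ but do not contain $w$. Removing the all-zero image from $\mathrm{Star}(w)\cup G$ leaves a main part. Consequently,

$$\sigma^*\ge P(\mathrm{Star}(w))+P(G)-\rho^{n^2}.$$

To bound $P(G)$, assign disjoint $(k+2)\times(k+2)$ squares to the members of $\mathcal B$. They fit for large $n$, because $|\mathcal B|\le4n$ and $k\le\log_qn$. Require each square to show its assigned crop inside a border of color $1$.

A window meeting one of these squares either is its interior or contains a border pixel, so it is not all-zero. The other windows are unaffected by the requirement, and contain $w$ with probability at most $p_k\le1/2$. Thus

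$$P(G)\ge\tfrac12\big(\min_s\nu(s)\big)^{4(k+2)^2q^k}.$$

Since $k^2q^k=o(n^2)$, the right side exceeds $2\rho^{n^2}$ for large $n$. This proves (c). $\square$

## C Proof for Section 5

*Proof of Proposition 5.1.* Put $M=q^{k^2}=1/h$, and note that $k^2=O(\log m)$. Theorem 1 gives $\sigma^*\le64k^2m/M$. Any star gives $\sigma^*\ge1-e^{-m/(k^2M)}$. Hence $\sigma^*=m^{1-c+o(1)}$.

Take two independent images, and consider $m'=\lfloor n/k\rfloor^2=m^{1-o(1)}$ disjoint windows in each. Their crops are independent and uniform on $M$ values.

If the first image shows fewer than $m'/2$ distinct crops in these windows, then more than $m'/2$ of them repeat an earlier one. For large $n$, this has probability at most $2^{m'}(m'/M)^{m'/2}\le e^{-m'}$. Otherwise, the second image avoids all these crops with probability at most $\exp(-m'^2/(2M))$.

The two images therefore fail to overlap with probability at most $\exp(-m^{2-c-o(1)})$. A union bound over at most $N^2\le\exp(2m^\beta)$ pairs shows that the overlap graph of the sample is complete with probability tending to one. $\square$
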